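# Assigning Different-Sized Inputs in MapReduce: Optimal Replication up to an Additive $O(\log^4 m)$ When Reducers Hold Boundedly Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mapping schema sends inputs to reducers of capacity $q$ so that the inputs of each output meet in some reducer. For inputs of different sizes, Afrati, Dolev, Korach, Sharma and Ullman proved the all-to-all (A2A) and X-to-Y (X2Y) cases NP-hard and gave constant-factor approximations. We prove an additive guarantee, of the kind that Karmarkar and Karp obtained for bin packing.

Suppose that at most $k$ of the $m$ inputs fit in one reducer, where $k$ is fixed. The sizes are otherwise arbitrary. A deterministic polynomial-time algorithm then finds a schema whose replication rate exceeds the optimum by $O(\log^4 m)$. For A2A, the optimal rate is itself $\Theta(m)$. The number of reducers can likewise be brought within $O(m\log^4m)$ of the optimum. The results extend to equijoins and, with $O(m^{t-1}\log^{2t}m)$ extra reducers, to outputs that depend on $t$ inputs. A recent hardness theorem for bin packing implies that the logarithmic factor cannot be replaced by a constant when $k\ge 6t-1$, unless P = NP. We also derive results for reducers of different capacities and, at an additional factor $1+\varepsilon$, for A2A and X2Y with arbitrary sizes up to $q/2$.

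**Keywords:** mapping schema, MapReduce algorithms, reducer capacity, additive approximation, covering designs, discrepancy

## 1. Introduction

In a MapReduce job [Dean and Ghemawat 2004], each reducer works only on the data that the mappers have sent to it. When an output depends on two inputs, some reducer must therefore receive both. An assignment that guarantees this for all outputs is a *mapping schema* [Afrati et al. 2013].

**Communication Cost and Reducer Capacity.** Afrati et al. [2016] let the $m$ inputs have different sizes, with sum $s$, and limit the total size at each reducer to $q$. The *communication cost* is the total size of all copies sent. The *replication rate* is this cost divided by $s$. They ask how close an efficient algorithm can come to the cheapest schema, and they reach a factor of 4 when no size exceeds $q/2$.

For ordinary bin packing, the answer to the same question is additive: $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ bins suffice [Karmarkar and Karp 1982]. We prove a theorem of this kind for mapping schemas. It assumes that the instance is *$k$-bounded* for a fixed $k$, meaning that no $k+1$ inputs fit in one reducer. This holds, for example, if every size is at least $q/k$. All $m$ sizes may be distinct, and sizes above $q/2$ are allowed.

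**Motivating Examples.**

*Example 1.1 (Comparing large objects).* Every two genomes in a collection must be compared. Their lengths differ, and a machine has memory for only a few. The cost depends on exactly which combinations fit together.

*Example 1.2 (Skewed equijoin).* For each join value, every tuple of one relation must meet every matching tuple of the other. The tuples carry payloads of different sizes, and one reducer may serve several join values.

**Problem Statements.** The outputs of the *A2A problem* are all pairs from one list. The outputs of the *X2Y problem* are all pairs with one member in each of two lists. Section 2 defines a common generalization that includes equijoins and outputs with $t$ inputs.

Bin-packing arguments do not carry over directly. In bin packing, the items left after a partial packing form another instance, and any smaller item can use the space reserved for a larger one. Here the pairs left uncovered form an arbitrary graph, and replacing one input in a reducer changes up to $k-1$ pairs at once. Even with equal sizes, one has to construct a nearly optimal covering design.

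**Outline of Paper and Our Contribution.**

- Section 2 defines the problems and their linear programming relaxation.
- Section 3 uses a recent theorem on bin packing to rule out a constant additive error in the replication rate, already for $k=11$, unless P = NP.
- Section 4 states the main result: on $k$-bounded instances, we come within $O(m^{t-1}\log^{2t}m)$ reducers of the relaxation. It also shows how rounding errors can be cancelled exactly by local moves.
- Section 5 turns a schema that covers tuples of *groups* of inputs $M$ times into one that covers tuples of inputs, with no waste. The group size does not depend on the number of groups.
- Section 6 combines these tools and proves the main result.
- Section 7 treats reducers of different capacities, which Afrati et al. [2016] leave open. On $k$-bounded instances, we either show that no schema exists or cover all but $O(m^{t-1}\log^{2t}m)$ outputs with the given reducers.
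- Section 8 drops $k$-boundedness for A2A and X2Y with sizes at most $q/2$, at an additional factor $1+\varepsilon$.

The results are asymptotic. For fixed $t$, the constant in the main result is $2^{O(k^{t+1})}$, and we do not claim that the algorithm is practical.

**Related Work.** The earlier guarantees that we know for different-sized inputs are constant factors. For the number of reducers in A2A, Afrati et al. [2016] obtain 8. Bermond et al. [2016] improve this to $3+\sqrt5$ and study other graphs of required pairs. Hall et al. [2023] study all-to-all comparison of freely divisible data.

For equal sizes and fixed $k$, A2A is the covering design problem. It was solved asymptotically by Rödl [1985], and exact designs exist for all large admissible orders [Wilson 1975; Keevash 2014]. Haxell and Rödl [2001] round fractional packings in general graphs with a loss of $o(m^2)$. Our loss for pairs is nearly linear in $m$.

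For bin packing, Hoberg and Rothvoss [2017] improved the additive error to $O(\log \mathrm{OPT})$. The preprint [OpenAI 2026] excludes a constant error unless P = NP.

We borrow several ideas:

- Moving sorted groups to smaller sizes is due to Fernandez de la Vega and Lueker [1981].
- The link between bin packing and prefix discrepancy is due to Eisenbrand et al. [2013].
- Lemmas 4.3 and 4.4 are standard arguments of Bohus [1990] and Beck and Fiala [1981]. The dyadic treatment of boxes follows Beck [1981].
- The local moves in Lemma 4.5 are related to the octahedral trades of Graver and Jurkat [1973].
- Lemma 5.1 follows the idea of *block spreading* [Wilson 1974; Blanchard 1995; Mohácsy and Ray-Chaudhuri 2001]. In the versions that we know, the group size grows with the number of points. We need a version in which it does not.

## 2. Mapping Schemas and Fractional Schemas

An instance of *arity* $t\ge2$ has $m\ge t$ inputs with positive rational sizes $w_i$, a capacity $q$, a partition of the inputs into nonempty *lists*, and a collection of *types*. A type is a multiset of $t$ lists, and no list occurs in two types. The *outputs* are the sets of $t$ inputs whose lists, with multiplicity, form a type.

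Thus A2A has the single type $\{X,X\}$, and $t$-ary A2A has the single type $\{X,\dots,X\}$. X2Y has the type $\{X,Y\}$. An equijoin has one type $\{X_b,Y_b\}$ for each join value $b$.

The *load* of a set $C$ of inputs is $w(C)=\sum_{i\in C}w_i$. We assume that every output has load at most $q$. The integers $k\ge t$ are fixed, $O(\cdot)$ hides factors that depend on $k$ and $t$, and logarithms are binary. We write $R=\binom kt$.

**Mapping Schema.** A mapping schema is a family of sets of load at most $q$, called reducers, such that each output is contained in one of them. Let $\mathrm{OPT}_r$ be the least possible number of reducers, and let $\mathrm{OPT}_c$ be the least possible sum of their loads.

**Fractional Schema.** A fractional schema puts rational weights $x_C\ge0$ on the nonempty sets of at most $k$ inputs so that
$$\sum_{C\supseteq o}x_C\ge1\qquad\text{for every output } o.$$
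For a $k$-bounded instance, let $\mathrm{LP}_r$ and $\mathrm{LP}_c$ be the minima of $\sum x_C$ and $\sum x_Cw(C)$ over the fractional schemas supported on sets of load at most $q$. They are lower bounds on $\mathrm{OPT}_r$ and $\mathrm{OPT}_c$. Both programs have at most $(m+1)^k$ variables and can be solved in polynomial time.

*Example 2.1.* Consider A2A with $h\ge2$ large inputs of size $0.4q$ and $h$ small inputs of size $0.3q$. The lower bound $s^2/q^2$ on the number of reducers is $0.49h^2$. Pairing bins of size $q/2$ uses about $2h^2$ reducers. A reducer covers either one large–large pair or at most two large–small pairs, but not both. Hence $\mathrm{LP}_r\ge\binom h2+h^2/2$. Equality is attained by weight 1 on each large–large pair and weight $1/(h-1)$ on each large–small–small triple. Theorem 4.2 will show that this value, about $h^2$, is the true leading term.

## 3. Intractability of a Constant Additive Error

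We first determine how small an additive error one can hope for.

**Theorem 3.1.** *Fix $t\ge2$ and $k\ge6t-1$, and consider $k$-bounded instances of $t$-ary A2A.*

1. *Unless P = NP, no polynomial-time algorithm guarantees $\mathrm{OPT}_r+O(m^{t-1})$ reducers, or communication cost $\mathrm{OPT}_c+O(qm^{t-1})$.*
2. *The ratios $(\mathrm{OPT}_r-\mathrm{LP}_r)/m^{t-1}$ and $(\mathrm{OPT}_c-\mathrm{LP}_c)/(qm^{t-1})$ are unbounded.*

*For $t=2$, both statements also hold for X2Y.*

Appendix A derives this from [OpenAI 2026], on which no other result here depends. Without that preprint, the same reduction proves part 1 with $o(\cdot)$ in place of $O(\cdot)$.

## 4. Approximation Algorithms: Main Theorems and Preliminary Results

All our algorithms rest on one rounding theorem, which is proved in Section 6. It controls the whole distribution of loads.

**Theorem 4.1 (Rounding a fractional schema).** *Fix $k\ge t\ge2$. Given a fractional schema $x$ on sets of at most $k$ inputs, a deterministic polynomial-time algorithm finds a family $\mathcal B$ of nonempty sets of inputs such that:*

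1. *for every $\theta\ge0$, the number of sets in $\mathcal B$ with load greater than $\theta$ is at most $\sum_{C:\,w(C)>\theta}x_C$;*
2. *all but $O(m^{t-1}\log^{2t}m)$ outputs are contained in a set of $\mathcal B$.*

**Theorem 4.2 (Upper bounds on the number of reducers and the communication cost).** *Fix $k\ge t\ge2$. For $k$-bounded instances of arity $t$, deterministic polynomial-time algorithms find a mapping schema with at most*
$$\mathrm{LP}_r+O(m^{t-1}\log^{2t}m)$$
*reducers, and a mapping schema with communication cost at most*
$$\mathrm{LP}_c+O(q\,m^{t-1}\log^{2t}m).$$
*For $t=2$, the replication rate of the latter exceeds the optimum by $O(\log^4m)$.*

*Proof.* Solve the linear program and apply Theorem 4.1. Taking $\theta=q$ shows that all sets respect the capacity. Taking $\theta=0$ gives $|\mathcal B|\le\sum x_C$. Integrating over $\theta$ gives $\sum_{B\in\mathcal B}w(B)\le\sum x_Cw(C)$. Now give each uncovered output its own reducer.

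If $m>k$, averaging over all sets of $k+1$ inputs gives $s>qm/(k+1)$, which proves the last statement. Instances with $m\le k$ can be solved exhaustively. ∎

**Table 1.** Bounds on the number of reducers. The same bounds hold for the communication cost divided by $q$.

| Instances | Theorem | Bound |
|---|---|---|
| $k$-bounded A2A, X2Y, equijoin | 4.2 | $\mathrm{LP}+O(m\log^4m)$ |
| $k$-bounded, arity $t$ | 4.2 | $\mathrm{LP}+O(m^{t-1}\log^{2t}m)$ |
| $k$-bounded $t$-ary A2A, $k\ge6t-1$ | 3.1 | $\mathrm{OPT}+O(m^{t-1})$ is NP-hard to attain |
| A2A and X2Y, sizes $\le q/2$, list loads $\ge q$ | 8.1 | $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon\big(\frac sq\log^4\frac{2s}q\big)$ |

### 4.1 Two Rounding Lemmas

The next two lemmas are standard. Their proofs are included in Appendix A.

**Lemma 4.3.** *Suppose we have at most $\nu$ variables with nonnegative rational values, and several sequences of these variables. Each variable has at most $\Lambda$ occurrences in total, where $\Lambda$ is a positive integer. In polynomial time, we can round each value up or down so that the sum of every prefix of every sequence changes by at most $2\Lambda(1+\log\nu)$.*

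**Lemma 4.4.** *Suppose we have finitely many rational probability distributions, each on an explicit list of nonnegative integer vectors with coordinate sum at most $\Lambda$. In polynomial time, we can choose one vector from each list so that their sum is within $2\Lambda$ of the sum of the expectations in every coordinate.*

### 4.2 Cancelling Rounding Errors

We will divide the inputs into *groups* and first work with whole groups.

- A *cell* is an ordered $t$-tuple of groups.
- A *pattern* is a tuple $P=(a_1,\dots,a_h)$ of $h\le k$ distinct groups.
- A *face* of $P$ is a set $I$ of $t$ positions. It *lies in* the cell $(a_i)_{i\in I}$, read in order of position.

A pattern has at most $R$ faces, and they lie in distinct cells. Each pattern comes with a set of *marked* faces. Whenever we replace a pattern by others, they inherit its marks.

An *$M$-fold cover* of a set $\mathcal T$ of cells is a multiset of patterns with exactly $M$ marked faces in each cell of $\mathcal T$ and none elsewhere.

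Suppose that the groups carry a bijection $a\mapsto a+1$. In our applications, they are indexed by $\mathbb Z$ or arranged in disjoint cycles. For a function $g$ on cells, put
$$Ag(c)=\sum_{\beta\in\{0,1\}^t}g(c-\beta),\qquad \partial g(c)=\sum_{\beta\in\{0,1\}^t}(-1)^{|\beta|}g(c-\beta),$$
where $|\beta|=\sum_i\beta_i$. The operators $A$ and $\partial$ commute.

**Lemma 4.5 (Repair).** *Let $\mathcal P$ be a multiset of patterns whose entries stay distinct when 0 or 1 is added to each. Let $f(b)$ be the number of marked faces in the cell $b$. Suppose that $f=N+\partial g$ on a finite set $\mathcal C$ of cells, where $g$ is integer-valued, $|g|\le D$, and $N\ge2^t(R+1)D$.*

*In polynomial time, we can replace each $P\in\mathcal P$ by $2^k$ patterns, each obtained by adding 0 or 1 to every entry of $P$, with the following result. Every cell $c$ such that $c-\beta\in\mathcal C$ for all $\beta\in\{0,1\}^t$ has exactly $2^kN$ marked faces.*

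*Proof.* Put $T=-Ag$, so that $|T|\le2^tD$. Each cell of $\mathcal C$ has at least $N-2^tD\ge2^tDR$ marked faces. Hence the marked faces in any $j$ cells of $\mathcal C$ belong to at least $2^tDj$ members of $\mathcal P$. By Hall's theorem, we can assign to each $b\in\mathcal C$ exactly $|T(b)|$ members of $\mathcal P$ that have a marked face in $b$, with no member assigned twice. Call these faces *chosen*.

Replace an unassigned pattern $P$ by $P+\beta$ for all $\beta\in\{0,1\}^k$, ignoring the bits beyond the length of $P$. If $P$ is assigned to $b$ through the face $I$, use only the strings $\beta$ with
$$(-1)^{\sum_{i\in I}\beta_i}=\operatorname{sgn}T(b),$$
and use each of them twice. The bits on any other face $I'$ remain uniformly distributed, because $I$ has a position outside $I'$.

For $\gamma\in\{0,1\}^t$, an unchosen marked face in $b$ thus contributes $2^{k-t}$ marked faces to $b+\gamma$. A chosen face contributes $2^{k-t}\big(1+(-1)^{|\gamma|}\operatorname{sgn}T(b)\big)$. For $c$ as in the statement, the new count is
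$$2^{k-t}\big(Af(c)+\partial T(c)\big)=2^{k-t}\big(2^tN+A\partial g(c)-\partial Ag(c)\big)=2^kN.\qquad∎$$

*Example 4.6.* For $t=2$, a face is spread over four neighboring cells in the proportions
$$\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}2&0\\0&2\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&2\\2&0\end{pmatrix},$$
according as its two bits are independent, equal or opposite. The choice has no effect on the other faces of the pattern.

## 5. Equal-Sized Groups: Exact Algorithms

In this section, every group has $n$ members and sizes play no role. A *transversal* of a cell, or a *lift* of a pattern, is a choice of one member from each of its groups. Given an $M$-fold cover of $\mathcal T$, we want lifts that contain all transversals of all cells of $\mathcal T$.

A cell has $n^t$ transversals and $M$ marked faces. We therefore aim for $n^t/M$ lifts per pattern, which wastes nothing.

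### 5.1 When $M$ Is a Prime Power

**Lemma 5.1.** *Let $M\ge2^k$ be a prime power, and let $n=M^R$. Given an $M$-fold cover of $\mathcal T$, we can choose at most $n^t/M$ lifts of each pattern so that every transversal of every cell of $\mathcal T$ is contained in one of them. The time is polynomial in $n$ and the size of the cover.*

*Proof.* Let $F$ be the field with $M$ elements, and identify the members of each group with $F^R$. We use twice the fact that $M$ proper subspaces cannot cover $F^d$: their union has at most $1+M(M^{d-1}-1)<M^d$ elements.

*Dividing each cell among its faces.* Choose a vector $\gamma_c\in F^R$ for each $c\in\mathcal T$ so that, in every pattern, the vectors of the cells of its marked faces are linearly independent. This can be done greedily. When $c$ is processed, each of its $M$ patterns forbids a subspace of dimension at most $R-1$.

Label the $M$ marked faces in $c$ bijectively by the elements of $F$. Make the face with label $\lambda$ responsible for the transversals $(u_1,\dots,u_t)$ of $c$ with
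$$\langle\gamma_c,\,u_1+\dots+u_t\rangle=\lambda .$$
It remains to meet all the responsibilities of one pattern with a single family of $M^{tR-1}$ lifts.

*Lifting one pattern.* A pattern without marked faces needs no lifts. Otherwise, let its marked faces be $I_1,\dots,I_r$, with vectors $\gamma_1,\dots,\gamma_r$ and labels $\lambda_1,\dots,\lambda_r$. Extend the vectors to a basis $\gamma_1,\dots,\gamma_R$ of $F^R$.

For each $\ell\le R$, we assign vectors $v_{\ell,i}\in F^t$ to the positions $i$. Let $e_1,\dots,e_t$ be the standard basis.

- If $\ell\le r$, put $e_1,\dots,e_{t-1}$ and $-(e_1+\dots+e_{t-1})$ on the positions of $I_\ell$.
- If $\ell>r$, put $e_1,\dots,e_t$ on the first $t$ positions.

Fill the remaining positions one at a time, avoiding the span of every $t-1$ earlier vectors. There are at most $2^k\le M$ such spans, so this is possible. For each $\ell$, the vectors on any $t$ positions now form a basis, except on $I_\ell$ when $\ell\le r$.

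For $\xi=(\xi_1,\dots,\xi_R)\in(F^t)^R$, define a lift $(u_i)$ by
$$\langle\gamma_\ell,u_i\rangle=\langle v_{\ell,i},\xi_\ell\rangle+\begin{cases}\lambda_\ell&\text{if }\ell\le r\text{ and }i=\min I_\ell,\\0&\text{otherwise.}\end{cases}$$
Use the $M^{tR-1}$ values of $\xi$ in the hyperplane $Z$ on which the last coordinates of $\xi_1,\dots,\xi_R$ sum to zero.

Fix $\ell\le r$ and consider the affine map $\xi\mapsto(u_i)_{i\in I_\ell}$ on all of $(F^t)^R$. In the coordinates $\langle\gamma_{\ell'},u_i\rangle$, it acts separately on the $R$ components $\xi_{\ell'}$. It is bijective on each component $\ell'\ne\ell$. On component $\ell$, its image is the hyperplane $\sum_{i\in I_\ell}\langle\gamma_\ell,u_i\rangle=\lambda_\ell$, and the kernel of its linear part is spanned by $e_t$.

The image of the map is therefore exactly the set of transversals for which $I_\ell$ is responsible. Each fiber is a line along which only the last coordinate of $\xi_\ell$ varies, so it meets $Z$ exactly once. ∎

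### 5.2 Reducing the Multiplicity

We will have $M$ polylogarithmic in $m$. Lemma 5.1 alone would then give a power of $\log m$ that grows with $k$. To avoid this, we first reduce $M$ to a constant. Define the following powers of two:
$$p=2^{2tk},\qquad\rho=p/2^k,\qquad M_*=p^{2t+1}.$$

**Lemma 5.2.** *Let $M\ge M_*$ be a power of two. Split every group into $p$ subgroups, and hence every cell into $p^t$ subcells. In polynomial time, we can turn an $M$-fold cover of $\mathcal T$ into an $(M/\rho)$-fold cover of the subcells of $\mathcal T$. Each pattern is replaced by $p^t/\rho$ patterns, each consisting of one subgroup of each of its groups.*

*Proof.* Index the subgroups of each group by $\mathrm{GF}(p)$, and fix distinct $\alpha_1,\dots,\alpha_k\in\mathrm{GF}(p)$. Consider a pattern of length $h$ and a vector $\xi\in\mathrm{GF}(p)^h$. *Option* $\xi$ replaces the pattern by $p^{t-1}$ patterns, one for each polynomial $\varphi$ of degree at most $t-2$. The pattern for $\varphi$ uses subgroup $\xi_i+\varphi(\alpha_i)$ in position $i$.

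On any $t-1$ positions, these patterns take each combination of subgroups exactly once. View the subcells of a cell as a $p\times\dots\times p$ array. Under every option, each old marked face puts exactly one new marked face on each axis-parallel line of its array.

If $\xi$ is uniformly random, each subcell of $\mathcal T$ receives $M/p$ marked faces in expectation. One option creates at most $Rp^{t-1}$ marked faces. By Lemma 4.4, we can choose an option for each pattern so that the counts are $M/p+e$, where $e$ is integer-valued and $|e|\le2Rp^{t-1}$. Every axis-parallel line receives exactly $M$ marked faces, so $e$ sums to zero along it.

Now number the subgroups of each group $0,\dots,p-1$ and arrange them in a cycle. In each array, put $g(u)=\sum_{v\le u}e(v)$, with the coordinatewise order. Outside these arrays, put $g=0$. Since the line sums vanish, $g(u)=0$ whenever some $u_i=p-1$. Hence $e=\partial g$ holds with cyclic subtraction.

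We have $|g|\le D':=2Rp^{2t-1}$. Since $2^{t+1}R(R+1)\le2^{3k+1}\le p$, we also have $2^t(R+1)D'\le p^{2t}\le M/p$. Apply Lemma 4.5 with $N=M/p$ and with $\mathcal C$ the set of all subcells of $\mathcal T$. The entries of a pattern stay distinct because they lie in different groups. Every subcell of $\mathcal T$ receives exactly $2^kM/p=M/\rho$ marked faces, and each original pattern has become $2^kp^{t-1}=p^t/\rho$ patterns. ∎

**Theorem 5.3.** *The conclusion of Lemma 5.1 also holds for $M=M_*\rho^j$ and $n=p^jM_*^R$, for every integer $j\ge0$.*

*Proof.* Apply Lemma 5.2 $j$ times, always splitting into equal parts. This gives an $M_*$-fold cover on groups of size $M_*^R$, to which Lemma 5.1 applies. Each original pattern receives at most $(p^t/\rho)^jM_*^{tR-1}=n^t/M$ lifts. ∎

## 6. Generalizing the Technique to Different-Sized Inputs

We now prove Theorem 4.1. We round the fractional schema so that the error is small on every box of cells anchored at the origin. Such an error has the form $\partial g$ with $g$ small, so Lemma 4.5 cancels it. Theorem 5.3 then produces the reducers. Every move is toward smaller inputs, so loads never increase.

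### 6.1 Algorithm 1

We may assume that $x_C\le1$ for all $C$. Set
$$L=1+\lceil\log((2k+2)m)\rceil,\qquad\nu=(m+1)^k(2k)^k2^R,\qquad\Lambda=RL^{t-1}+1,$$
$$D=\lceil2\Lambda L^{t-1}(1+\log\nu)\rceil=O(\log^{2t-1}m).$$
Let $j$ be the least integer with $\rho^j\ge D$, and put
$$M=M_*\rho^j,\qquad N=M/2^k,\qquad n=p^jM_*^R.$$
Then $N\ge2^t(R+1)D$. Since $p=\rho^{2t/(2t-1)}$, we have
$$n\le pM_*^RD^{2t/(2t-1)}=O(\log^{2t}m).\tag{1}$$
If $n>m$, return the empty family, which misses at most $m^t\le nm^{t-1}$ outputs. Otherwise, perform the following six steps.

**Step 1: Form groups.** Sort each list by nonincreasing size and cut it into groups of $n$ inputs. Fill its last group with dummy inputs of size zero, and append $2k+1$ groups of dummies. Number all groups consecutively from 1, list after list. There are at most $(2k+2)m$ groups.

Call an output *regular* if none of its inputs lies in the first $2k+1$ groups of its list, and the group numbers of any two of its inputs differ by more than $2k^2$. Let $\mathcal T$ consist of the increasing tuples of group numbers of regular outputs. Put
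$$\mathcal C=\{c-\beta:\ c\in\mathcal T,\ \beta\in\{0,1\}^t\}.$$

**Step 2: Turn sets into weighted patterns.** For each $C$ with $x_C>0$, order its inputs by their group numbers $a_1\le\dots\le a_h$. Divide the positions into maximal *runs* in which consecutive group numbers differ by at most $2k$.

Independently for each run, choose a uniformly random residue $u$ modulo $2k$. For each position $i$ in the run, let $a_i'$ be the integer in $[a_i+1,\,a_i+2k]$ that is congruent to $u+2i$ modulo $2k$. The result $(a'_1,\dots,a'_h)$ is a pattern with *source* $C$.

Let $f_0(b)$ be the expected number of faces in the cell $b$, summed over all $C$ with weights $x_C$. Claim 6.2 shows that $f_0\ge n^t$ on $\mathcal C$. Mark each face that lies in a cell $b\in\mathcal C$ independently with probability $n^t/f_0(b)$, and mark no other faces.

We do not sample from this distribution. Instead, we list all its outcomes, and give an outcome with source $C$ the weight
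$$y=(N/n^t)\,x_C\Pr[\text{outcome}].$$
There are at most $\nu$ weighted patterns. The total weight $f_y(b)$ of the marked faces in $b$ is exactly $N$ for $b\in\mathcal C$, and zero otherwise.

**Step 3: Round the weights.** Consider the dyadic subintervals of $[1,2^{L-1}]$. For each $(t-1)$-tuple of them, take the marked faces whose first $t-1$ groups lie in the respective intervals. Sort these faces by their last group, and list the weights of their patterns in that order. Add one more sequence, which lists all weights by nonincreasing load of the source.

Each weight occurs at most $\Lambda$ times. Round the weights to integers by Lemma 4.3, and let $\mathcal P$ be the resulting multiset of patterns.

**Step 4: Repair.** Apply Lemma 4.5 to $\mathcal P$ and $\mathcal C$. Then unmark the faces that lie outside $\mathcal T$.

**Step 5: Lift.** Apply Theorem 5.3. Delete the dummy inputs, and discard empty sets.

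**Step 6: Trim.** Delete the $n^t$ sets of largest load, or all sets if there are fewer. Return the remaining family $\mathcal B$.

### 6.2 Algorithm Correctness

**Claim 6.1.** *Any two entries of a pattern from Step 2 differ by at least 2.*

*Proof.* If positions $i\ne i'$ lie in the same run, then $a'_i-a'_{i'}\equiv2(i-i')\pmod{2k}$ and $0<|i-i'|<k$. The difference is therefore even and nonzero. If $i'$ lies in a later run than $i$, then $a'_{i'}\ge a_{i'}+1\ge a_i+2k+2\ge a'_i+2$. ∎

**Claim 6.2.** *For every $b\in\mathcal C$, we have $f_0(b)\ge n^t$.*

*Proof.* Fix $\delta\in\{1,\dots,2k\}^t$. The cell $b-\delta$ is obtained from the cell of a regular output by lowering each entry by between 1 and $2k+1$. Its groups thus lie in the same lists as the inputs of that output, and they contain no dummies. All its $n^t$ transversals are therefore outputs.

Each of these outputs is covered by $x$. Hence the pairs $(C,I)$ with $(a_i)_{i\in I}=b-\delta$ have total weight at least $n^t$.

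The entries of $b-\delta$ are more than $2k(k-1)$ apart, while a run spans at most $2k(k-1)$. The positions of such an $I$ thus lie in different runs. Their shifts are independent and uniform on $\{1,\dots,2k\}$, so the face lands in $b$ with probability $(2k)^{-t}$. Summing over the $(2k)^t$ choices of $\delta$ proves the claim. ∎

**Claim 6.3.** *Step 4 produces an $M$-fold cover of $\mathcal T$.*

*Proof.* Let $f$ count the marked faces of $\mathcal P$. For $b\in\mathbb Z^t$, put
$$g(b)=\sum_{c\le b}\big(f(c)-f_y(c)\big).$$
Then $\partial g=f-f_y$, so $f=N+\partial g$ on $\mathcal C$. The function $g$ is integer-valued, because $f_y$ takes only the values 0 and $N$.

Every initial segment of $[1,2^{L-1}]$ is a disjoint union of at most $L$ dyadic intervals. Thus $g(b)$ is a sum of the rounding errors of at most $L^{t-1}$ prefixes from Step 3, and $|g|\le D$.

Together with Claim 6.1, this verifies the hypotheses of Lemma 4.5. By the definition of $\mathcal C$, every cell of $\mathcal T$ receives exactly $2^kN=M$ marked faces. ∎

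*Proof of Theorem 4.1.* All steps are deterministic and take polynomial time.

*Loads.* Consider a lift that descends from a pattern with source $C$. Its $i$th member lies in a group numbered between $a_i+1$ and $a_i+2k+1$. Because of the padding, this group is in the same list as group $a_i$. The member is therefore no larger than the $i$th input of $C$, and the load of the lift is at most $w(C)$.

Each member of $\mathcal P$ yields at most $2^kn^t/M=n^t/N$ lifts. By the last sequence of Step 3, the number of lifts with load greater than $\theta$ is at most
$$\frac{n^t}N\Big(\frac N{n^t}\sum_{w(C)>\theta}x_C+D\Big)\le\sum_{w(C)>\theta}x_C+n^t.$$
Step 6 removes the excess $n^t$ for all $\theta$ at once. This proves part 1.

*Coverage.* Every regular output is a transversal of a cell of $\mathcal T$. By Claim 6.3 and Theorem 5.3, it is covered after Step 5. Step 6 uncovers at most $Rn^t\le Rnm^{t-1}$ outputs.

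It remains to count the outputs that are not regular. Consider a type whose lists contain $m'$ inputs. At most $t(2k+1)n$ of these inputs lie in the first $2k+1$ groups of their lists. At most $(2k^2+1)nm'$ pairs of them have group numbers within $2k^2$. The type therefore has $O(n\,(m')^{t-1})$ outputs that are not regular.

Different types use disjoint lists and $t\ge2$, so the total is $O(nm^{t-1})$. By (1), this proves part 2. ∎

*Approximation factor.* In a $k$-bounded A2A instance, each input needs at least $(m-1)/(k-1)$ copies. Theorem 4.2 therefore gives the factor $1+O(\log^4m/m)$ for either objective. For $k$-bounded $t$-ary A2A, the factor is $1+O(\log^{2t}m/m)$. By Theorem 3.1, the power of $m$ is optimal for $k\ge6t-1$, unless P = NP.

## 7. Reducers of Different Capacities

Since Theorem 4.1 controls every load threshold, it also applies when the capacities differ.

**Theorem 7.1.** *Fix $k\ge t\ge2$. Suppose we are given an instance of arity $t$ and a list of reducers with capacities $q_1\ge\dots\ge q_z$, such that no $k+1$ inputs fit in capacity $q_1$. A deterministic polynomial-time algorithm does one of the following:*

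- *It correctly reports that these reducers admit no mapping schema.*
- *It assigns inputs to these reducers, within their capacities, so that all but $O(m^{t-1}\log^{2t}m)$ outputs are covered. The communication cost is at most that of any mapping schema on these reducers.*

*Proof.* Put $q_{z+1}=0$. Minimize $\sum x_Cw(C)$ over the fractional schemas that satisfy
$$\sum_{w(C)>q_\ell}x_C\le\ell-1\qquad(1\le\ell\le z+1).$$
Every mapping schema on these reducers gives a feasible solution of the same cost. If the program is infeasible, report that no schema exists.

Otherwise, apply Theorem 4.1. The resulting family has at most $z$ sets, and at most $\ell-1$ of them have load greater than $q_\ell$. Send the $\ell$th heaviest set to reducer $\ell$. The bound on the cost follows by integration, as in Theorem 4.2. ∎

With equal capacities, this also describes the tradeoff between the two objectives. For every feasible budget $z$, we get one schema with $z+O(m^{t-1}\log^{2t}m)$ reducers whose cost is within $O(qm^{t-1}\log^{2t}m)$ of the best cost with $z$ reducers.

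## 8. A Hybrid Algorithm for Arbitrarily Small Inputs

We now drop $k$-boundedness. Very small inputs are packed into bundles, and Algorithm 1 handles the bundles together with the remaining inputs. In this section, we normalize $q=1$.

**Theorem 8.1.** *Fix $\varepsilon>0$. Consider A2A or X2Y instances in which all sizes are at most $1/2$ and each list has load at least 1. For either objective, a deterministic polynomial-time algorithm finds a mapping schema of cost at most $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(s\log^4(2s))$.*

*Proof.* Call the lists $X$ and $Y$, with $X=Y$ for A2A, and put $\Pi=w(X)w(Y)$. Every schema satisfies
$$\sum_Bw(B)\ge\sum_Bw(B\cap X)\,w(B\cap Y)\ge\Pi,$$
so $\mathrm{OPT}\ge\Pi$ for both objectives. As in Afrati et al. [2016], First Fit with bins of size $1/2$ covers all pairs between two sets $U$ and $V$ using at most
$$(4w(U)+1)(4w(V)+1)\tag{2}$$
reducers. Hence $\mathrm{OPT}\le25\Pi$. Fix an optimal schema. After merging reducers of load at most $1/2$, we may assume that it has $z\le51\Pi$ reducers.

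*The new instance.* Let $\eta\le1/2$ be the reciprocal of an integer. Call an input *small* if its size is below $\eta^2$, and *large* otherwise. Let $\sigma_X$ be the load of the small inputs of $X$. Pack them by Next Fit into $b_X$ bundles of capacity $\eta$, and treat each bundle as an input of size exactly $\eta$. All bundles but the last hold more than $\eta-\eta^2$, so $\tau_X=\eta b_X$ satisfies
$$\sigma_X\le\tau_X\le\sigma_X+3\eta\,w(X).$$
Do the same for $Y$ if $Y\ne X$.

The new instance is $\eta^{-2}$-bounded and has $O(s/\eta^2)$ inputs. Each of its schemas gives a schema of no greater cost for the original instance. By Theorem 4.2, it suffices to give it a fractional schema of cost $\mathrm{OPT}+O(\eta\Pi+s)$, with an absolute hidden constant, and then to choose $\eta$ small enough.

*An almost feasible fractional schema.* Suppose that a reducer $B$ of the optimal schema holds small inputs of $X$ with load $\sigma_{B,X}$. Replace them by a uniformly random set of $\kappa_{B,X}=\lfloor\sigma_{B,X}/\eta\rfloor$ bundles of $X$. If $Y\ne X$, do the same independently for $Y$. Use the probabilities as weights. No load increases, and outputs with two large inputs stay covered.

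The *shortfall* of an output is the amount by which its coverage is below 1. Let $u\in X$ be a large input that lies in $r_u$ reducers. Its pairs with the bundles of $Y$ have a common shortfall $\delta_u$. Since $\sum_{B\ni u}\sigma_{B,Y}\ge\sigma_Y$, we have
$$\tau_Y\delta_u\le\tau_Y-\sigma_Y+\eta r_u\le3\eta\,w(Y)+\eta r_u .$$

The outputs with two bundles have a common shortfall $\delta_0$, which we take to be zero if there are none. Reducer $B$ covers such an output with probability at least $\kappa_{B,X}(\kappa_{B,Y}-1)/(b_Xb_Y)$. We have $\eta^2\kappa_{B,X}(\kappa_{B,Y}-1)\ge\sigma_{B,X}\sigma_{B,Y}-3\eta$ and $\sum_B\sigma_{B,X}\sigma_{B,Y}\ge\sigma_X\sigma_Y$. Therefore
$$\tau_X\tau_Y\delta_0\le\tau_X\tau_Y-\sigma_X\sigma_Y+3\eta z=O(\eta\Pi).$$

Put $\delta_u=\delta_0$ for each bundle $u$ of $X$. The large inputs satisfy $\sum w_ur_u\le z$. Summing over the new list $X$ thus gives $\tau_Y\sum_uw_u\delta_u=O(\eta\Pi)$.

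*Removing the shortfalls.* Choose $\theta$ uniformly in $[0,1]$, and use (2) to cover all pairs between $\{u:\delta_u>\theta\}$ and the bundles of $Y$. This adds coverage at least $\delta_u$ to each pair of $u$ with a bundle of $Y$. The expected number of reducers is at most
$$16\,\tau_Y\sum_uw_u\delta_u+O(s)=O(\eta\Pi+s).$$
If $Y\ne X$, repeat with the lists exchanged. Each added reducer costs at most 1 under either objective, so we have the required fractional schema. ∎

*Approximation factor.* For A2A, we have $\mathrm{OPT}\ge s^2$. The additive term is then at most $\varepsilon\,\mathrm{OPT}+O_\varepsilon(1)$, so Theorem 8.1 is an asymptotic approximation scheme for sizes at most $q/2$.

## 9. Conclusion

When a bounded number of inputs fit in a reducer, the A2A and X2Y problems behave like bin packing. A linear program determines the optimal replication rate up to an additive $O(\log^4m)$, and a deterministic polynomial-time algorithm attains this bound. The same rounding handles equijoins, outputs with more than two inputs, and different capacities.

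**Open problems.** For fixed $k\ge11$, the worst-case additive gap in the replication rate is unbounded and is $O(\log^4m)$. Its true order is unknown. We also do not know whether a polylogarithmic error is attainable when $k$ is unbounded. That question concerns covering designs with very large blocks, where the error estimate of Hall et al. [2023, Corollary 5.1] depends on gaps between primes.

## Appendix A. Proofs of Theorem 3.1 and Lemmas 4.3 and 4.4

**Proof of Theorem 3.1.** Let $\mathrm{bp}(I)$ be the least number of unit bins for a bin-packing instance $I$. Let $\mathrm{lp}(I)$ be the value of its configuration LP, whose configurations are the subsets of items that fit in a bin. The preprint [OpenAI 2026] proves the following for every fixed integer $c\ge0$, with rational sizes in $(1/6,1]$:

- (a) Given $I$ and an integer $B$, it is NP-hard to distinguish $\mathrm{bp}(I)\le B$ from $\mathrm{bp}(I)>B+c$.
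- (b) Some instance has $\mathrm{bp}(I)>\mathrm{lp}(I)+c$.

Given such an instance with $h$ items, add $U$ inputs of size 1, called *units*, and set $q=t$. The resulting $t$-ary A2A instance is $(6t-1)$-bounded and has $m=U+h$ inputs. Put $W=\binom U{t-1}$. Take $U$ to be a large enough constant multiple of $h^2$ that
$$th^2m^{t-2}\le W/4\qquad\text{and}\qquad m^{t-1}\le2(t-1)!\,W.$$

Each set of $t$ units needs a reducer that holds nothing else. Now fix a set $S$ of $t-1$ units. A reducer that contains $S$ and an item contains no other unit, and its items have load at most 1. Together, these reducers contain all the items. There are thus at least $\mathrm{bp}(I)$ of them, with total load at least $(t-1)\,\mathrm{bp}(I)+w(I)$. Different sets $S$ use different reducers.

Conversely, we can use an optimal packing for each $S$ and give every other output its own reducer. At most $h^2m^{t-2}$ outputs contain two or more items. Hence
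$$0\le\mathrm{OPT}_r-\binom Ut-\mathrm{bp}(I)\,W\le W/4,$$
$$0\le\mathrm{OPT}_c-t\binom Ut-\big((t-1)\,\mathrm{bp}(I)+w(I)\big)W\le W/4.$$
An estimate of either optimum with error $O(m^{t-1})$ therefore determines $\mathrm{bp}(I)$ up to a constant. With (a), this proves part 1.

An error $o(m^{t-1})$ determines $\mathrm{bp}(I)$ exactly for large $h$. That is already NP-hard by the hardness of 3-Partition [Garey and Johnson 1979], which proves the remark after the theorem.

For part 2, use an optimal fractional packing for each $S$. After deleting surplus items from configurations, it covers each item exactly once. The two upper bounds then hold with $\mathrm{LP}$ and $\mathrm{lp}$ in place of $\mathrm{OPT}$ and $\mathrm{bp}$. For the instance in (b), both gaps exceed $(c-1/4)W$.

For X2Y, let $X$ consist of the units and $Y$ of the items, with $q=2$. Then $\mathrm{OPT}_r=U\,\mathrm{bp}(I)$ and $\mathrm{OPT}_c=U(\mathrm{bp}(I)+w(I))$, and the same argument applies. ∎

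**Proof of Lemma 4.3.** Work in phases, and never change a variable that has become an integer. Suppose that $u$ variables are fractional at the start of a phase. Delete the integral variables from the sequences. Cut each remaining sequence into blocks of $2\Lambda$ terms, followed by a shorter remainder. There are at most $u/2$ full blocks.

Consider the polytope in which each full block keeps its sum and each fractional variable stays between its floor and its ceiling. Move to a vertex of this polytope. At most $u/2$ variables remain fractional.

A prefix consists of full blocks, unchanged integers, and fewer than $2\Lambda$ other terms. Its sum therefore changes by at most $2\Lambda$ in the phase. There are at most $1+\log\nu$ phases. ∎

**Proof of Lemma 4.4.** Treat the probabilities as variables, and call a variable *live* if it lies strictly between 0 and 1. Call a coordinate *active* if the vectors of the live variables sum to more than $2\Lambda$ in that coordinate.

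If $u>0$ variables are live, they belong to at most $u/2$ distributions, and fewer than $u/2$ coordinates are active. Some nonzero change of the live variables therefore preserves the total of every distribution and the expectation in every active coordinate. Move in this direction until another variable reaches 0 or 1, and repeat.

At the end, each distribution selects one vector. A coordinate changes only after it has ceased to be active, and from then on it changes by at most $2\Lambda$ in total. ∎
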